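\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dX}{d_\X}
\newcommand{\dY}{d_\Y}
\newcommand{\FX}{F_\X}
\newcommand{\FY}{F_\Y}
\newcommand{\GX}{G_\X}
\newcommand{\GY}{G_\Y}
\newcommand{\en}{e_{\scriptscriptstyle NN}}
\newcommand{\Psin}{\Psi_{\scriptscriptstyle NN}}

\title{Model Reduction And Neural Networks:\\
A Short Proof Of The Approximation Theorem}
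\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhattacharya, Hosseini, Kovachki and Stuart proved that a Lipschitz map between
Hilbert spaces can be approximated in mean square by a ReLU network placed
between a PCA encoder and a PCA decoder, with bounds on the error, the depth
and the number of weights. We give a short, self-contained proof of their
theorem, including all three bounds. We replace the network by a lookup table,
estimate its error by two applications of Pythagoras' theorem, and return to a
network by dominated convergence. No result from the approximation theory of
neural networks is used. The argument also shows that two hidden layers suffice
at every accuracy, removes a logarithm from the number of weights, and makes
the constants in the three bounds explicit.
\end{abstract}

\section{Introduction}

When a costly model $\Psi:\X\to\Y$ between function spaces has to be evaluated
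at many random inputs, it is useful to learn a cheap substitute from samples.
The method of Bhattacharya, Hosseini, Kovachki and Stuart \cite{BHKS}, now
called PCA-Net, compresses inputs and outputs by principal component analysis
(PCA) and connects the two sets of coefficients by a neural network. Their main
theorem says that this architecture reaches any mean-square accuracy when
$\Psi$ is Lipschitz and the input has a finite fourth moment. It has a
qualitative form \cite[Thm.~3.1]{BHKS} and a quantitative form
\cite[Thm.~3.5]{BHKS}.

\begin{example}
Let $D$ be a bounded domain and let $a\in L^\infty(D)$ have a positive lower
bound. The map from $f\in L^2(D)$ to the solution $u\in H^1_0(D)$ of
$-\nabla\cdot(a\nabla u)=f$ is Lipschitz. The theorem applies to it for every
Gaussian distribution of $f$.
\end{example}

Our proof starts from two features of the statement: the error is an integral,
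and the size of a network is the \emph{number} of its weights. It is therefore
enough to prove the error bound for a bounded pointwise limit of networks of the
permitted size. Step functions on a grid are such limits, and the error of a
step function takes three lines to estimate.

\subsection{Literature Review}

Hesthaven and Ubbiali \cite{HU} combined neural networks with PCA of the
outputs. The function space formulation and the theorem considered here are due
to \cite{BHKS}, where the network is supplied by a uniform approximation theorem
of Yarotsky \cite[Thm.~1]{Y17}. Lanthaler \cite{L} extended the qualitative
form to square-integrable $\Psi$ and inputs with finite second moment, using
the universal approximation theorem. That extension has weaker hypotheses than
ours but gives no bound on the network. Generalization errors are studied in
\cite{LYCZL}, and \cite{SWZ} is a recent survey.

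Our tools are classical. The PCA estimate is \cite[Thm.~3.4]{BHKS}. We reprove
it from the basic inequality of empirical risk minimization, as used by
Blanchard, Bousquet and Zwald \cite{BBZ} and by Rei\ss{} and Wahl
\cite[Sec.~2.2]{RW}. That two hidden layers can imitate the indicator of a box
is an old idea; see Blum and Li \cite{BL} for threshold units, and Telgarsky
\cite[Ch.~2]{T} for the folklore ReLU version in $L^1$ of Lebesgue measure.
Lemma~\ref{lem:box} is that construction with the ramps placed so that
convergence holds at every point. In recent work on operator learning, Wu, Li
and Lin \cite[Lem.~2.1]{WLL} approximate step functions under a finite Borel
measure, using networks that emulate products of soft indicators.

\subsection{Our Contribution}

\begin{enumerate}
\item We show that these elementary tools prove both forms of the theorem of
\cite{BHKS}. Uniform approximation by networks, the hardest ingredient of the
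original proof, is not needed.
\item The proof gives a sharper result. The depth is $3$, the number of weights
has no logarithmic factor, the dimensional constant left unspecified in
\cite{BHKS} is explicit, and the truncation error $\sqrt\delta$ improves to
$\delta$.
\end{enumerate}

Section~\ref{sec:method} describes the architecture and compares our route with
others. Section~\ref{sec:theory} proves the theorem, and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:local} adapts the
proof to locally Lipschitz maps.

\section{The Method}\label{sec:method}

\subsection{Overview}\label{sec:overview}

We keep the notation of \cite{BHKS} where possible. Let $\X,\Y$ be nonzero real
separable Hilbert spaces, let $\Psi:\X\to\Y$ be $L$-Lipschitz, and let $\mu$ be
a Borel probability measure on $\X$ with finite fourth moment. Since
$\|\Psi(x)\|\le\|\Psi(0)\|+L\|x\|$, both
\[
\kappa_\X=\bigl(\E_{x\sim\mu}\|x\|^4\bigr)^{1/2}
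\qquad\text{and}\qquad
\kappa_\Y=\bigl(\E_{x\sim\mu}\|\Psi(x)\|^4\bigr)^{1/2}
\]
are finite. The data are independent samples $x_1,\dots,x_N\sim\mu$ and their
images $\Psi(x_j)$, which have law $\Psi_\sharp\mu$. We write $\E$, without
subscript, for expectation over the data, and $|\cdot|$ for the Euclidean norm.

PCA of the inputs gives an encoder $\FX:\X\to\R^{\dX}$ and a decoder
$\GX:\R^{\dX}\to\X$. PCA of the outputs gives $\FY$ and $\GY$. For a map
$\chi:\R^{\dX}\to\R^{\dY}$, the approximation and its error are
\begin{equation}\label{eq:error}
\Psin=\GY\circ\chi\circ\FX,\qquad \en(x)=\|\Psi(x)-\Psin(x)\|.
\end{equation}

\subsection{PCA On Function Space}

Let $(\HH,\nu,\kappa)$ stand for $(\X,\mu,\kappa_\X)$ or
$(\Y,\Psi_\sharp\mu,\kappa_\Y)$, let $u_1,\dots,u_N$ be the corresponding
samples, and let $1\le d\le\dim\HH$. Define the non-negative trace-class
operators
\[
\CC=\E_{u\sim\nu}[u\otimes u],\qquad
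\CC_N=\frac1N\sum_{j=1}^N u_j\otimes u_j .
\]
Let $(\phi_{j,N})_j$ be an orthonormal eigenbasis of $\CC_N$, with eigenvalues
$\lambda_{1,N}\ge\lambda_{2,N}\ge\cdots$. Any choice that is measurable in the
data is allowed. Let $V_{d,N}$ be the span of its first $d$ vectors, and let
$V_d$ be the span of $d$ leading orthonormal eigenvectors of $\CC$. The encoder
and decoder are
\[
Fu=\bigl(\langle u,\phi_{j,N}\rangle\bigr)_{j\le d},\qquad
Gs=\sum_{j\le d}s_j\phi_{j,N}.
\]
Thus $|Fu|\le\|u\|$, $\|Gs\|=|s|$, and $\Pi_\HH=GF$ is the orthogonal projection
onto $V_{d,N}$. Pythagoras' theorem reads
\begin{equation}\label{eq:pyth}
\|u-Gs\|^2=\|u-\Pi_\HH u\|^2+|Fu-s|^2,\qquad u\in\HH,\ s\in\R^d.
\end{equation}

If $P$ is the orthogonal projection onto a finite-dimensional subspace $V$, then
$\|Pu\|^2=\langle u\otimes u,P\rangle_{HS}$ in the Hilbert--Schmidt inner
product. The projection error of $V$ is therefore
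\begin{equation}\label{eq:R}
R^\nu(V):=\E_{u\sim\nu}\|u-Pu\|^2
=\operatorname{tr}\CC-\langle\CC,P\rangle_{HS}.
\end{equation}
In particular, $R^\nu(V_d)$ is the tail of the convergent series of eigenvalues
of $\CC$.

\subsection{Neural Networks}

Let $\sigma(s)=\max\{s,0\}$, acting on vectors entry by entry. A scalar network
of depth $t\ge1$ has the form
\[
s\mapsto W_t\,\sigma(\cdots\sigma(W_1s+b_1)\cdots)+b_t ,
\]
and its size is the number of nonzero entries in all the $W_k$ and $b_k$. The
class $\MM(d,d';t,r)$ consists of the maps $\R^d\to\R^{d'}$ each of whose
components is a network of depth at most $t$ and size at most $r$. Multiplying
these maps by $\one_{[-M,M]^d}$ gives the \emph{zero-extended} class
$\MM(d,d';t,r,M)$ of \cite{BHKS}.

We need only one network. For a half-open box $Q=\prod_{i=1}^d[a_i,b_i)$ and an
integer $n\ge1$, put
\begin{equation}\label{eq:rho}
\rho_{Q,n}(s)=\sigma\Bigl(1-\sum_{i=1}^d\sigma\bigl(n(a_i-s_i)\bigr)
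-\sum_{i=1}^d\sigma\bigl(1-n(b_i-s_i)\bigr)\Bigr)\in[0,1].
\end{equation}

\begin{lemma}\label{lem:box}
For every $s\in\R^d$, $\rho_{Q,n}(s)\to\one_Q(s)$ as $n\to\infty$. A sum
$\sum_Q w_Q\rho_{Q,n}$ over $K$ boxes, with $w_Q\in\R^{d'}$, belongs to
$\MM(d,d';3,(6d+2)K)$ for every $n$.
\end{lemma}

\begin{proof}
If $s\in Q$, all $2d$ summands in \eqref{eq:rho} vanish for large $n$. If
$s_i<a_i$ or $s_i\ge b_i$ for some $i$, one summand is at least $1$ for large
$n$. In each component of the sum, a box uses at most $4d$ parameters in the
first layer, $2d+1$ in the second, and one in the third.
\end{proof}

Convergence on the faces of $Q$ matters, since the law of $\FX x$ may give them
positive mass.

\subsection{Comparison to Existing Proofs}

The proof in \cite{BHKS} approximates $\varphi=\FY\circ\Psi\circ\GX$ uniformly
on a cube, one rescaled component at a time. It rests on four supporting lemmas
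and on \cite[Thm.~1]{Y17}. The latter is proved by building approximate squares
from iterated sawtooth functions, then approximate products, and then an
approximate partition of unity.

One could substitute a simpler uniform approximation theorem. Piecewise linear
interpolation \cite[Prop.~1]{Y18} requires a triangulation, a formula for its
nodal functions, and networks for minima of many numbers. A maximum of cones,
as in \cite[Sec.~3.1]{BJK}, requires networks for maxima over the whole grid,
arranged in a tree to respect the depth bound.

These constructions all serve to control the network where neighbouring cells
meet. In our proof that region needs no accuracy estimate: it shrinks to the
empty set as $n\to\infty$, at no cost in size or depth. Formula \eqref{eq:rho}
is then the entire network construction. Moreover, a lookup table returns an
actual value of $\varphi$. A single use of the Lipschitz condition therefore
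controls the encoding and grid errors together, for all output components at
once.

\section{Approximation Theory}\label{sec:theory}

The assumptions of Subsection~\ref{sec:overview}, which are those of
\cite{BHKS}, hold throughout this section. We first state the qualitative form.

\begin{theorem}\label{thm:limit}
For every $\epsilon>0$ there are dimensions $\dX,\dY$ and parameters $r,M$ such
that, for each $N\ge\max\{\dX,\dY\}^2$, some $\chi\in\MM(\dX,\dY;3,r,M)$
satisfies
\[
\E\,\E_{x\sim\mu}\,\en(x)^2<\epsilon .
\]
\end{theorem}

\begin{remark}
Here and below $\chi$ depends on the data, as it does in the proof in
\cite{BHKS} and explicitly in \cite{L}. This is unavoidable if every choice of
eigenvectors is allowed. Take $\X=\Y=\R$, $\Psi(x)=x$ and
$\mu=\mathcal N(0,1)$, with input eigenvector $1$ and output eigenvector
$\operatorname{sign}(x_1)$. A fixed $\chi$ then has mean-square error
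$\E_{x\sim\mu}(\chi(x)^2+x^2)\ge1$. In our construction only the last layer
depends on the data, and it does so measurably.
\end{remark}

Subsection~\ref{sec:pca} bounds the two projection errors.
Subsection~\ref{sec:nn} bounds the total error in terms of them and deduces both
forms of the theorem.

\subsection{PCA And Approximation}\label{sec:pca}

\begin{theorem}\label{thm:pca}
The empirical PCA subspace satisfies
$\E\,R^\nu(V_{d,N})\le R^\nu(V_d)+\kappa\sqrt{d/N}$.
\end{theorem}

\begin{proof}
Let $P$ be the orthogonal projection onto $V_d$. The numbers
$p_j=\|P\phi_{j,N}\|^2$ lie in $[0,1]$ and sum to $d$, so
\[
\langle\CC_N,P\rangle_{HS}
=d\lambda_{d,N}+\sum_j(\lambda_{j,N}-\lambda_{d,N})p_j
\le\sum_{j\le d}\lambda_{j,N}=\langle\CC_N,\Pi_\HH\rangle_{HS}.
\]
Put $\Delta=\CC_N-\CC$. This inequality, \eqref{eq:R} and
$\|\Pi_\HH\|_{HS}=\sqrt d$ give
\[
R^\nu(V_{d,N})-R^\nu(V_d)=\langle\CC,P-\Pi_\HH\rangle_{HS}
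\le\langle\Delta,\Pi_\HH-P\rangle_{HS}
\le\sqrt d\,\|\Delta\|_{HS}-\langle\Delta,P\rangle_{HS}.
\]
Now $\Delta$ is the centered average of $N$ independent copies of $u\otimes u$,
and $\|u\otimes u\|_{HS}=\|u\|^2$. Hence $\E\langle\Delta,P\rangle_{HS}=0$ and
$(\E\|\Delta\|_{HS})^2\le\E\|\Delta\|_{HS}^2\le\kappa^2/N$. Taking expectations
finishes the proof.
\end{proof}

\subsection{Neural Networks And Approximation}\label{sec:nn}

\begin{theorem}\label{thm:main}
Fix $\dX,\dY,N$ and $M,\tau>0$, and let
$r=(6\dX+2)\lceil M\sqrt{\dX}/\tau\rceil^{\dX}$. Some
$\chi\in\MM(\dX,\dY;3,r,M)$ satisfies
\begin{equation}\label{eq:main}
\E\,\E_{x\sim\mu}\,\en(x)^2\le(L^2+1)\tau^2+\frac{\kappa_\X\kappa_\Y}{M^2}
+L^2\,\E R^\mu(V^\X_{\dX,N})+\E R^{\Psi_\sharp\mu}(V^\Y_{\dY,N}).
\end{equation}
\end{theorem}

The four terms come from the mesh of the grid, its finite extent, the encoder
and the decoder.

\begin{proof}
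Let $m=\lceil M\sqrt{\dX}/\tau\rceil$, and cut $[-M,M)^{\dX}$ into $m^{\dX}$
half-open cubes $Q$ of side $2M/m$. Every point of $Q$ is within $\tau$ of its
center $z_Q$. Define
\[
w_Q=\FY\Psi(\GX z_Q),\qquad
\chi_\infty=\sum_Q w_Q\one_Q,\qquad
\chi_n=\one_{[-M,M]^{\dX}}\sum_Q w_Q\,\rho_{Q,n},
\]
and let $e_\infty$ and $e_n$ be the errors \eqref{eq:error} of $\chi_\infty$
and $\chi_n$.

\emph{The table.} If $\FX x\in Q$, apply \eqref{eq:pyth} in $\Y$, then the
Lipschitz condition, then \eqref{eq:pyth} in $\X$:
\begin{equation}\label{eq:inside}
\begin{aligned}
e_\infty(x)^2
&=\|\Psi(x)-\Pi_\Y\Psi(x)\|^2+\bigl|\FY\bigl(\Psi(x)-\Psi(\GX z_Q)\bigr)\bigr|^2\\
&\le\|\Psi(x)-\Pi_\Y\Psi(x)\|^2+L^2\|x-\GX z_Q\|^2\\
&\le\|\Psi(x)-\Pi_\Y\Psi(x)\|^2+L^2\|x-\Pi_\X x\|^2+L^2\tau^2 .
\end{aligned}
\end{equation}
If $\FX x$ lies in no cube, then $\|x\|\ge|\FX x|\ge M$, and so
\begin{equation}\label{eq:outside}
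e_\infty(x)^2=\|\Psi(x)\|^2\le M^{-2}\|x\|^2\|\Psi(x)\|^2 .
\end{equation}
Thus $e_\infty(x)^2$ is always at most the sum of the two bounds. Integrating,
with Cauchy--Schwarz for \eqref{eq:outside}, shows that $\chi_\infty$ satisfies
\eqref{eq:main} with $\tau^2$ to spare.

\emph{The network.} By Lemma~\ref{lem:box}, $\chi_n\in\MM(\dX,\dY;3,r,M)$, and
$e_n(x)\to e_\infty(x)$ for every $x$ and every dataset. Also
\[
e_n(x)\le\|\Psi(x)\|+\sum_Q|w_Q|
\le\|\Psi(x)\|+m^{\dX}\bigl(\|\Psi(0)\|+LM\sqrt{\dX}\bigr),
\]
a square-integrable bound that depends neither on $n$ nor on the data. By
dominated convergence,
$\E\,\E_{x\sim\mu}e_n(x)^2\to\E\,\E_{x\sim\mu}e_\infty(x)^2$. Take
$\chi=\chi_n$ with $n$ large.
\end{proof}

It remains only to choose parameters. The next statement is
\cite[Thm.~3.5]{BHKS}, with a value for $c$.

\begin{corollary}\label{cor:source}
Fix $\dX,\dY$, $N\ge\max\{\dX,\dY\}$, $\delta\in(0,1)$ and $\tau>0$. Let
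$v=\E_{x\sim\mu}\|x\|^2>0$ and put
\[
M=\sqrt{v/\delta},\qquad \Lambda=\log\bigl(M\sqrt{\dY}/\tau\bigr)+1,\qquad
c=(6\dX+2)\,\dX^{\dX/2}.
\]
There is $\chi\in\MM(\dX,\dY;t,r,M)$, with $t\le\max\{1,c\Lambda\}$ and
$r\le\max\{0,c(\tau/2M)^{-\dX}\Lambda\}$, such that
\[
\E\,\E_{x\sim\mu}\,\en(x)^2\le C\Bigl(\tau^2+\sqrt\delta
+\sqrt{\frac{\dX}{N}}+R^\mu(V^\X_{\dX})
+\sqrt{\frac{\dY}{N}}+R^{\Psi_\sharp\mu}(V^\Y_{\dY})\Bigr),
\]
where $C$ depends only on $L,v,\kappa_\X,\kappa_\Y$. The same bound holds with
$\delta$ in place of $\sqrt\delta$.
\end{corollary}

The two maxima and the condition $v>0$ are tacit in \cite{BHKS}: every network
has $t\ge1$ and $r\ge0$, and $\Lambda$ is undefined when $v=0$.

\begin{proof}
If $\tau\le M$, insert Theorem~\ref{thm:pca} and
$M^{-2}=\delta/v\le\sqrt\delta/v$ into \eqref{eq:main}. The bounds on $t$ and
$r$ hold because $\Lambda\ge1$, $c\ge3$ and
$\lceil M\sqrt{\dX}/\tau\rceil\le2M\sqrt{\dX}/\tau$. If $\tau>M$, take $\chi=0$,
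with $t=1$ and $r=0$. Since $\tau^2>v$, its mean-square error is at most
$\kappa_\Y\le(\kappa_\Y/v)\tau^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Choose $\tau$ and $M$ so that the first two terms of \eqref{eq:main} sum to less
than $\epsilon/2$. Put $\dX=\min\{k,\dim\X\}$ and $\dY=\min\{k,\dim\Y\}$. In an
infinite-dimensional space, Theorem~\ref{thm:pca} and $N\ge k^2$ bound the
expected projection error by $R^\nu(V_k)+\kappa/\sqrt k$, which tends to zero.
In a finite-dimensional space that error vanishes once $k$ reaches the
dimension. So for large $k$ the last two terms of \eqref{eq:main} also sum to
less than $\epsilon/2$.
\end{proof}

\begin{remark}
Deleting the factor $\one_{[-M,M]^{\dX}}$ from $\chi_n$ changes neither its
limit nor the dominating function. All these results therefore hold for
ordinary ReLU networks as well, without zero-extension.
\end{remark}

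\section{Conclusion}\label{sec:conclusion}

The approximation theorem for PCA-Net follows from a variance computation,
Pythagoras' theorem and dominated convergence. Like the theorem of \cite{BHKS},
our result bounds the number of weights and not their magnitude; in particular,
the proof gives no value for the slope $n$. It is also an existence result:
the last layer uses values of $\Psi$ at decoded grid points, and we do not claim
that training finds it.

\begin{thebibliography}{99}

\bibitem{BJK} C.~Beck, A.~Jentzen and B.~Kuckuck.
Full error analysis for the training of deep neural networks.
arXiv:1910.00121.

\bibitem{BHKS} K.~Bhattacharya, B.~Hosseini, N.~B.~Kovachki and A.~M.~Stuart.
Model reduction and neural networks for parametric PDEs.
\emph{SMAI J. Comput. Math.} 7 (2021), 121--157. arXiv:2005.03180.

\bibitem{BBZ} G.~Blanchard, O.~Bousquet and L.~Zwald.
Statistical properties of kernel principal component analysis.
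\emph{Mach. Learn.} 66 (2007), 259--294.

\bibitem{BL} E.~K.~Blum and L.~K.~Li.
Approximation theory and feedforward networks.
\emph{Neural Networks} 4 (1991), 511--515.

\bibitem{HU} J.~S.~Hesthaven and S.~Ubbiali.
Non-intrusive reduced order modeling of nonlinear problems using neural networks.
\emph{J. Comput. Phys.} 363 (2018), 55--78.

\bibitem{L} S.~Lanthaler.
Operator learning with PCA-Net: upper and lower complexity bounds.
\emph{J. Mach. Learn. Res.} 24 (2023). arXiv:2303.16317.

\bibitem{LYCZL} H.~Liu, H.~Yang, M.~Chen, T.~Zhao and W.~Liao.
Deep nonparametric estimation of operators between infinite dimensional spaces.
arXiv:2201.00217.

\bibitem{RW} M.~Rei\ss{} and M.~Wahl.
Nonasymptotic upper bounds for the reconstruction error of PCA.
\emph{Ann. Statist.} 48 (2020), 1098--1123. arXiv:1609.03779.

\bibitem{SWZ} C.~Schwab, J.~Westermann and J.~Zech.
Operator surrogates. arXiv:2610.18210.

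\bibitem{T} M.~Telgarsky. \emph{Deep learning theory lecture notes}, 2021.

\bibitem{WLL} W.-J.~Wu, T.~Li and W.-W.~Lin.
A unified DeepONet framework for logarithmically stable infinite-dimensional
inverse problems. arXiv:2606.07122.

\bibitem{Y17} D.~Yarotsky.
Error bounds for approximations with deep ReLU networks.
\emph{Neural Networks} 94 (2017), 103--114.

\bibitem{Y18} D.~Yarotsky.
Optimal approximation of continuous functions by very deep ReLU networks.
\emph{Conference on Learning Theory}, 2018. arXiv:1802.03620.

\end{thebibliography}

\appendix

\section{The Locally Lipschitz Case}\label{app:local}

Appendix~A of \cite{BHKS} allows a symmetric Lipschitz factor $L(x,z)$ that
increases with the norms of its arguments. That setting gives \eqref{eq:local}
below with $\ell(x)=L(x,x)$. We state explicitly the fourth moment conditions,
which the proof there uses through its PCA estimate.

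\begin{theorem}
Let $\Psi$ be Borel measurable, with $\kappa_\X,\kappa_\Y<\infty$. In place of
the global Lipschitz condition, suppose that
\begin{equation}\label{eq:local}
\|\Psi(x)-\Psi(z)\|\le\ell(x)\|x-z\|\qquad\text{whenever }\|z\|\le\|x\|,
\end{equation}
where $\ell:\X\to[0,\infty)$ has finite norm $\bar L$ in $L^2(\mu)$. With the
parameters of Theorem~\ref{thm:main}, some $\chi\in\MM(\dX,\dY;3,r,M)$ satisfies
\[
\E\,\E_{x\sim\mu}\,\en(x)\le(2\bar L+1)\tau+\frac{\sqrt{\kappa_\X\kappa_\Y}}{M}
+\bar L\bigl(\E R^\mu(V^\X_{\dX,N})\bigr)^{1/2}
+\bigl(\E R^{\Psi_\sharp\mu}(V^\Y_{\dY,N})\bigr)^{1/2}.
\]
\end{theorem}

\begin{proof}
Repeat the construction with $z_Q$ the point of $\overline Q$ nearest to the
origin. If $\FX x\in Q$, then $\|\GX z_Q\|\le|\FX x|\le\|x\|$ and
$|\FX x-z_Q|\le2\tau$. So \eqref{eq:local} applies, and the computations
\eqref{eq:inside} and \eqref{eq:outside} give, for every $x$,
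\[
e_\infty(x)\le\|\Psi(x)-\Pi_\Y\Psi(x)\|
+\ell(x)\bigl(\|x-\Pi_\X x\|+2\tau\bigr)+M^{-1}\|x\|\,\|\Psi(x)\| .
\]
By Cauchy--Schwarz, $\chi_\infty$ satisfies the claim with $\tau$ to spare.
Condition \eqref{eq:local} makes $\Psi$ bounded on balls, so the $w_Q$ are
bounded uniformly in the data. Dominated convergence again lets us take
$\chi=\chi_n$ with $n$ large.
\end{proof}

\end{document}
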